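# Posterior variances on random linear networks: optimality of the Extended Plefka Expansion among memory-limited streaming algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods give error bars for the inferred trajectories of hidden nodes at low computational cost. We ask whether another method of similar cost could be more accurate. We take linear Langevin dynamics with $N$ hidden nodes, a proportional number of observed nodes and Gaussian couplings of any symmetry, at fixed parameters in the stable regime. We allow any algorithm that sweeps through the couplings in a fixed order, with unlimited computation but with (number of sweeps) × (bits of memory) $=o(N^2)$. We prove that its mean square error for the stationary posterior variances is at least $1-o(1)$ times that of the Extended Plefka Expansion. One sweep with $O(N\ln N)$ bits attains this error asymptotically, and the threshold $N^2$ is sharp up to logarithms. We also calculate the optimal error, which is a fraction strictly between 0 and 1 of the variation among nodes. The lower bound follows from a general inequality for smooth functions of Gaussian couplings. It also gives an analogous optimality result for Plefka's free energy, shifted by a constant, in the zero-field Sherrington–Kirkpatrick model above its critical temperature.

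## 1. Introduction

When only part of a large dynamical network can be measured, the trajectories of the other nodes have to be inferred, and each of them needs an error bar. For linear Langevin dynamics the Kalman smoother supplies both. The error bars are the expensive part. With $N$ hidden nodes they require a matrix Riccati equation, which standard methods solve using of order $N^2$ memory and $N^3$ operations.

Bravi and Sollich [1] proposed to obtain them from the Extended Plefka Expansion [2], a dynamical version of Plefka's mean field theory [3]. This keeps a few functions of frequency per node and updates them by summing over couplings. For Gaussian couplings it reproduces the average posterior variance at large $N$ [4, 5]. The reason for solving it on a given network, however, is to resolve the differences between nodes. In the tests of [1] the mean square error fell as $1/N$, but so did the variance among nodes of the exact values. Part of the heterogeneity was therefore missed at every size. Could another inexpensive method recover it?

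We prove that, for this Gaussian ensemble in the stable regime, no method in a very broad class can. The class consists of all algorithms that read the couplings repeatedly in a fixed order, with sweeps times memory $o(N^2)$. It contains any message passing, Krylov or Monte Carlo scheme that uses $o(N/\ln N)$ matrix-vector products at $O(\ln N)$-bit precision. None of these improves on the Plefka error by any fixed percentage (Theorem 2). The reason is that the heterogeneity is a sum of contributions from loops in the network. The Plefka equations capture those of length two (Theorem 1), and the longer ones cannot be predicted at this cost (Theorem 3).

It is well known that Gaussian belief propagation omits loops from its variances [6]. Fluctuations of single entries of functions of Wigner matrices were found in [7], and our calculation uses the same Schur complement method, together with ideas from the matrix Dyson equation [8]. These works do not address what other algorithms can achieve. Approximate message passing has been proved optimal in some estimation problems among first order methods [9] and low-degree polynomials [10]. Our result differs in allowing arbitrary computation under a memory constraint, and in holding on the scale of finite-size fluctuations. There are also matrix-vector lower bounds for traces, diagonals and traces of inverses [11, 12, 13], and streaming lower bounds for spectral sums [14]. These concern orders of magnitude and do not identify an optimal estimator with its exact error.

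The closest antecedent of our lower bound is the Gap-Hamming theorem of Chakrabarti and Regev [15], in the sharp form of Hadar, Liu, Polyanskiy and Shayevitz [16]. It concerns an inner product shared between two parties. We extend it to smooth functions of many couplings, using the Maurey–Pisier rotation [17]. The role of the Hessian is reminiscent of second order Poincaré inequalities [18].

Section 2 introduces the model and determines the finite-size error of the Plefka equations. Section 3 defines the class of algorithms and proves optimality. Section 4 examines how the error varies with computational cost and with the symmetry of the couplings. The Appendix treats the Sherrington–Kirkpatrick model.

## 2. Extended Plefka Expansion at finite size

Indices $i,l$ label the $N$ hidden nodes, $a,b$ the $N^{\rm s}=\lceil\alpha N\rceil$ observed nodes, and $u,v$ nodes of either type. The dynamics is

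$$
\begin{aligned}
\partial_t x_i&=-\lambda x_i+\sum_l J_{il}x_l+\sum_a K_{ia}x_a+\xi_i,\\
\partial_t x_a&=-\lambda x_a+\sum_b J_{ab}x_b+\sum_l K_{al}x_l+\xi_a,
\end{aligned}\tag{2.1}
$$

with independent unit white noises. The posterior covariance depends only on the matrices $J=(J_{il})$ and $K=(K_{ai})$, and not on the data. General noise amplitudes $\sigma_{\rm b},\sigma_{\rm s}$ on hidden and observed nodes merely multiply $K$ by $\sigma_{\rm b}/\sigma_{\rm s}$ and the covariance by $\sigma_{\rm b}^2$.

A *bond* is a pair $\{i,l\}$, carrying $(J_{il},J_{li})$, or a pair $\{a,i\}$, carrying $K_{ai}$. Our **standing assumptions** are that $J_{ii}=0$ and that the bonds are independent and centred Gaussian, with

$$
\mathbb E J_{il}^2=\frac{j^2}{N},\qquad \mathbb E J_{il}J_{li}=\frac{\eta j^2}{N},\qquad \mathbb E K_{ai}^2=\frac{k^2}{N}.\tag{2.2}
$$

The parameters $j,k,\alpha>0$, $\eta\in[-1,1]$ and $\lambda>j(1+\eta)$ are fixed, and $N$ is large. The ensemble of [1] has $k=j$.

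We write the couplings on bond $e$ as $N^{-1/2}$ times a fixed linear function of a standard Gaussian vector $X_e$. The letter $c$ denotes a large constant, independent of $N$, that may change from line to line.

### 2.1. Exact and Plefka posterior variances

The Riccati and Lyapunov equations of [1, 4] express the stationary posterior power spectrum as $[(\lambda+{\rm i}\omega-J)^\dagger(\lambda+{\rm i}\omega-J)+K^TK]^{-1}$. We map frequencies to a circle by putting

$$
w=\frac1{\lambda+{\rm i}\omega}=\frac{1+e^{{\rm i}\theta}}{2\lambda},\qquad d\nu=|w|^2\frac{d\omega}{2\pi}=\frac1{2\lambda}\frac{d\theta}{2\pi}.
$$

The exact equal-time variance $C_i^*$ is then the $i$th diagonal entry of

$$
\boldsymbol C^*=\int d\nu\,A(w)^{-1},\qquad A(w)=(1-wJ)^\dagger(1-wJ)+|w|^2K^TK.\tag{2.3}
$$

As in the path integral of [1], give each hidden node a physical and an auxiliary component, and each observed node an auxiliary one. Define Hermitian block matrices $D$ (block diagonal) and $h$ by

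$$
D_i=\begin{pmatrix}0&1\\1&-1\end{pmatrix},\quad D_a=-1,\quad
h_{il}=\begin{pmatrix}0&\bar wJ_{li}\\ wJ_{il}&0\end{pmatrix},\quad h_{ai}=h_{ia}^\dagger=(wK_{ai},\,0),
$$

and $h_{ab}=0$. Eliminating the auxiliary components gives

$$
C_i^*=\int d\nu\,(G_{ii})_{11},\qquad G=(D-h)^{-1}.\tag{2.4}
$$

The four stationary Plefka equations of [1] combine into

$$
p_v^{-1}=D_v-\mathcal S_J[p]_v,\qquad \mathcal S_J[p]_v=\sum_u h_{vu}\,p_u\,h_{uv}.\tag{2.5}
$$

In the notation of [1], the Hermitian block $p_i$ has entries $(p_i)_{11}=\tilde C_i/|w|^2$, $(p_i)_{12}=\tilde R_i/w$ and $(p_i)_{22}=\tilde B_i$, while $p_a=\tilde B_a$. The Plefka prediction is $C_i=\int d\nu\,(p_i)_{11}$.

Let $\mathcal A$ be the space of block diagonal matrices with one block $Y$ at all hidden nodes and one value $y$ at all observed nodes. For such a pair, the subscript 11 refers to $Y$. Primed matrices are evaluated at a second point $w'$. On $\mathcal A$, the large-$N$ average of $\sum_u h_{vu}(\cdot)_u h'_{uv}$ is

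$$
\mathcal S_{ww'}[Y,y]=\left(\begin{pmatrix}\bar ww'(j^2Y_{22}+\alpha k^2y)&\bar w\bar w'\eta j^2Y_{21}\\ ww'\eta j^2Y_{12}&w\bar w'j^2Y_{11}\end{pmatrix},\ w\bar w'k^2Y_{11}\right).\tag{2.6}
$$

We abbreviate $\mathcal S=\mathcal S_{ww}$. If $\mathcal A$ is embedded in the $3\times3$ matrices, (2.6) has the form $\sum_rM_r(\cdot)M_r'^\dagger$. Two of the matrices $M_r(w)$ come from the two Gaussian coordinates of a $J$ bond, and two from the two directions along a $K$ bond. The map $\mathcal S_J$ has the same form, with one term for each block of $h$.

### 2.2. Stable solutions

Let $\mathcal T=\sum_rM_r(\cdot)M_r^\dagger$ act on block diagonal matrices. A Hermitian solution of $g^{-1}=D-\mathcal T[g]$ is called *stable* if $Y\mapsto g\mathcal T[Y]g$ has spectral radius below one. This is linear stability under fixed point iteration, and it selects the solution of (2.5) that we use.

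For two maps $\mathcal T,\mathcal T'$ and Hermitian $g,g'$, put $\mathcal L_{1}=g\mathcal T[\cdot]g$, $\mathcal L_{2}=g'\mathcal T'[\cdot]g'$ and $\mathcal L=\sum_r gM_r(\cdot)M_r'^\dagger g'$. The Cauchy–Schwarz inequality for operators gives

$$
\|\mathcal L^n\|^2\le\|\mathcal L_1^n[1]\|\,\|\mathcal L_2^n[1]\|.\tag{2.7}
$$

**Lemma 1.** *There is at most one stable solution. Suppose that Hermitian $g_0$ and $Z$ satisfy*

$$
\|g_0\|,\ \|\mathcal T\|\le c,\qquad 1/c\le Z\le c,\qquad g_0\mathcal T[Z]g_0\le(1-2/c)Z,
$$

*and that $\varepsilon=\|g_0(D-\mathcal T[g_0])-1\|$ is small enough in terms of $c$. Then a stable solution $g=g_0+O(\varepsilon)$ exists, and $g\mathcal T[Z]g\le(1-1/c)Z$.*

*Proof.* Two solutions obey $g-g'=g\mathcal T[g-g']g'$. If both are stable, iteration and (2.7) give $g=g'$.

For existence, use the norm $\inf\{t:-tZ\le Y\le tZ\}$ on Hermitian $Y$. The map $F(g)=(D-\mathcal T[g])^{-1}$ moves $g_0$ by $O(\varepsilon)$. Its derivative $F(g)\mathcal T[\cdot]F(g)$ preserves order. On a ball around $g_0$ whose radius depends only on $c$, this derivative sends $Z$ below $(1-1/c)Z$. Thus $F$ is a contraction of that ball, and its fixed point has the stated properties. ∎

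We next discard rare networks for which the variances may be huge or undefined. O'Rourke and Renfrew [19, Theorem 2.10] prove that the least singular value of $J-z$ is bounded below by a positive constant, with probability tending to one. The bound is uniform in $z$ at a fixed positive distance from the filled ellipse with semi-axes $j(1\pm\eta)$, which is a segment if $\eta=\pm1$. It therefore applies on the line ${\rm Re}\,z=\lambda$.

Together with Gaussian concentration, this gives $\|J\|,\|K\|,\sup_w\|(1-wJ)^{-1}\|\le c$ outside an event of probability $e^{-N/c}$. The eigenvalues of $D-h$ are $-1$ and $(-1\pm\sqrt{1+4s})/2$, with $s$ an eigenvalue of $A(w)$. A union bound now shows that each of the following events fails with probability smaller than any power of $N$.

- $\Omega_1$: for all $w$, the spectrum of $D-h$, and of every matrix obtained from it by deleting one node, lies in $\{1/c\le|x|\le c\}$.
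- $\Omega_2$: all the sums $\sum_lJ_{il}^2$, $\sum_lJ_{li}^2$, $\sum_lJ_{il}J_{li}$, $\sum_aK_{ai}^2$ and $\sum_iK_{ai}^2$ are within $N^{-1/4}$ of their means.

With $\Omega=\Omega_1\cap\Omega_2$, the error of an estimate $\hat C$ is

$$
{\rm MSE}(\hat C)=\frac1N\sum_i\mathbb E\big[(\hat C_i-C_i^*)^2\,\mathbf 1_\Omega\big].\tag{2.8}
$$

Variances over the couplings are also taken on $\Omega$.

### 2.3. Fluctuations of the posterior variance

**Theorem 1.** *Under the standing assumptions, $g^{-1}=D-\mathcal S[g]$ has a unique stable solution $g\in\mathcal A$ for every $w$. For large $N$, so does (2.5) on $\Omega_2$. Put $\mathcal L=g\,\mathcal S_{ww'}[\cdot]\,g'$ and $U=(g_ie_1e_1^\dagger g_i',\,0)$, where $e_1=(1,0)^T$, and define*

$$
V_n=2\iint d\nu\,d\nu'\,(\mathcal L^n[U])_{11},\qquad V_{\rm loop}=\sum_{n\ge3}V_n.\tag{2.9}
$$

*Then $V_2$ and $V_{\rm loop}$ are finite and strictly positive, and*

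$$
N\,{\rm MSE}(C)\to V_{\rm loop},\qquad N\,{\rm Var}(C_i)\to V_2,\qquad N\,{\rm Var}(C_i^*)\to V_2+V_{\rm loop}.
$$

The variance-normalized error ${\rm MSE}(C)/{\rm Var}(C_i^*)$ introduced in [1] therefore tends to

$$
\epsilon=\frac{V_{\rm loop}}{V_2+V_{\rm loop}}\in(0,1).\tag{2.10}
$$

The regression slope of Plefka against exact values tends to $1-\epsilon$, which accounts for the tilt of the scatter plots in [1].

*Proof.* **Preliminaries.** Choose a real, smooth, compactly supported $f$ that equals $1/x$ on $\{1/c\le|x|\le c\}$. From now on $G=f(D-h)$, and $C_i^*$ is given by (2.4) with this $G$. Nothing changes on $\Omega_1$. A superscript $(v)$ indicates that node $v$ has been deleted.

The representation $f(H)=\int\hat f(t)e^{{\rm i}tH}dt$ and Duhamel's formula show that $H\mapsto f(H)$ is Lipschitz in the trace and Hilbert–Schmidt norms. They also give

$$
\Big|\frac{d^2}{dt^2}{\rm tr}\,[Sf(H+t\Delta)]\Big|\le c\,\|S\|\,\|\Delta\|_{\rm HS}^2\tag{2.11}
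$$

for Hermitian $H,\Delta$. Note that $h$ is linear in $X=(X_e)$, with $\|h\|_{\rm HS}\le cN^{-1/2}|X|$.

We write $O_\prec(a)$ for a quantity whose $L^m$ norm is $O(N^\delta a)$ for all fixed $m$ and $\delta>0$, uniformly in frequencies and nodes. Such bounds are preserved by products, maxima over nodes and integration over $w$. The complement of $\Omega$ does not affect them.

Let $\langle M\rangle\in\mathcal A$ be the average of the diagonal blocks of $M$ over each type of node. Take $M=G$, or $M=GYG'$ with bounded deterministic $Y\in\mathcal A$. Gaussian concentration and exchangeability give

$$
M_{uu}=\mathbb E\langle M\rangle_u+O_\prec(N^{-1/2}),\qquad\langle M\rangle=\mathbb E\langle M\rangle+O_\prec(N^{-1}).\tag{2.12}
$$

The same holds for $M^{(v)}$ with the same centring, because cutting the bonds at $v$ changes $h$ by $O_\prec(1)$ in trace norm. Finally, for any $M$ independent of the bonds at $v$, the moment bounds for Gaussian quadratic forms give, conditionally on $M$,

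$$
\sum_{u,u'\ne v}h_{vu}M_{uu'}h'_{u'v}=\mathcal S_{ww'}[\langle M\rangle]_v+O_\prec(N^{-1}\|M\|_{\rm HS}).\tag{2.13}
$$

**Step 1: one resolvent.** Put $g_0=\mathbb E\langle G\rangle$ and

$$
T=\mathcal S_J[g_0]-\mathbb E\,\mathcal S_J[g_0],\qquad Q_v=\sum_{u\ne u'}h_{vu}G^{(v)}_{uu'}h_{u'v}.
$$

Both are centred and $O_\prec(N^{-1/2})$. Apply (2.13) to the block diagonal matrix with blocks $G^{(v)}_{uu}-(g_0)_u$. By (2.12) the result is $O_\prec(N^{-1})$. The Schur complement formula therefore reads

$$
G_{vv}\big(D_v-\mathcal S[g_0]_v-T_v-Q_v\big)=1+O_\prec(N^{-1}).
$$

Take expectations, using $G_{vv}-(g_0)_v=O_\prec(N^{-1/2})$. This gives $g_0(D-\mathcal S[g_0])=1+O_\prec(N^{-1})$. Hence $g_0^{-1}$ is bounded and

$$
G_{vv}=\big(g_0+g_0(T+Q)g_0\big)_v+O_\prec(N^{-1}).\tag{2.14}
$$

**Step 2: two resolvents.** On $\Omega_1$ and for $u\ne v$, we have $G_{vu}=G_{vv}\sum_{u'}h_{vu'}G^{(v)}_{u'u}$. By (2.12) and (2.13), $Z=\mathbb E\langle GYG'\rangle$ then satisfies

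$$
Z=g_0\big(Y+\mathcal S_{ww'}[Z]\big)g_0'+O_\prec(N^{-1/2}).\tag{2.15}
$$

Take $w'=w$ and $Y=1$. Then $1/c\le Z\le c$ and $g_0\mathcal S[Z]g_0=Z-g_0^2+o(1)$, so Lemma 1 applies uniformly in $w$. It gives the stable solution $g=g_0+O_\prec(N^{-1})$, which is independent of $N$ by uniqueness. We may now replace $g_0$ by $g$ in $T$, (2.14) and (2.15). By Lemma 1 and (2.7), $\|\mathcal L^n\|$ decays geometrically, uniformly in $w,w'$. Thus (2.9) converges, and (2.15) gives

$$
Z\to\sum_{n\ge0}\mathcal L^n[gYg'].\tag{2.16}
$$

**Step 3: the Plefka solution.** On $\Omega_2$, the restrictions of $\mathcal S_J$ and $\mathcal S$ to $\mathcal A$ differ by $O(N^{-1/4})$. Lemma 1 therefore applies to $\mathcal S_J$, with approximate solution $g$ and the positive matrix $Z$ used in Step 2. It yields a stable solution $p=g+O_\prec(N^{-1/2})$. Off $\Omega_2$ we set $p=g$. Expanding (2.5), we find that $r=p-g-gTg$ obeys

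$$
r-g\mathcal S_J[r]g=g\mathcal S_J[gTg]g+O_\prec(N^{-1}).
$$

To bound $\mathcal S_J[gTg]_v$, remove from each $T_u$ the contribution of the bond $\{u,v\}$, which is $O_\prec(N^{-1})$. The remaining matrix is independent of the bonds at $v$ and has Hilbert–Schmidt norm $O_\prec(1)$. Its average over either type is a sum of $O(N^2)$ independent centred terms of size $N^{-2}$, and so is $O_\prec(N^{-1})$. Then (2.13) gives $\mathcal S_J[gTg]=O_\prec(N^{-1})$.

On $\Omega_2$ the map $1-g\mathcal S_J[\cdot]g$ has a bounded inverse, so $r=O_\prec(N^{-1})$. Let $\bar C$, $t_i$ and $q_i$ be the $\nu$-integrals of the 11 entries of $g_i$, $g_iT_ig_i$ and $g_iQ_ig_i$. We have shown that

$$
C_i=\bar C+t_i+O_\prec(N^{-1}),\qquad C_i^*=\bar C+t_i+q_i+O_\prec(N^{-1}).\tag{2.17}
$$

**Step 4: variances.** With $y_u=h_{ui}g_ie_1$,

$$
q_i=\sum_{u\ne v}a_{uv},\qquad a_{uv}=\int d\nu\;y_u^\dagger G^{(i)}_{uv}y_v.\tag{2.18}
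$$

The map $w\mapsto\bar w$ preserves $\nu$ and conjugates all matrices, so $a_{uv}=a_{vu}$ is real. Each $a_{uv}$ is odd in the bonds $\{i,u\}$ and $\{i,v\}$, and involves no other bond at $i$. Different unordered pairs are therefore orthogonal. Moreover, $q_i$ is orthogonal to every function that is even in each bond, such as $t_i$ and $C_i$.

We have $\mathbb E\,y_vy_v'^\dagger=Y_v/N$ with $Y=\mathcal S_{ww'}[U]$. Hence

$$
N\,\mathbb Eq_i^2=2\iint d\nu\,d\nu'\sum_u\mathbb E\;y_u^\dagger\Big[\sum_{v\ne u}G^{(i)}_{uv}Y_vG'^{(i)}_{vu}\Big]y_u'.
$$

The bracket is independent of the bond $\{i,u\}$. By (2.16), after subtracting the term $v=u$, its mean tends to $\sum_{n\ge2}\mathcal L^n[U]$. For $W\in\mathcal A$ we have $\sum_u\mathbb E\,y_u^\dagger W_uy_u'\to(\mathcal L[W])_{11}$. Thus $N\mathbb Eq_i^2\to V_{\rm loop}$.

Similarly, $t_i$ is the centred sum of the independent quadratic forms $\int d\nu\,y_u^\dagger g_uy_u$. By Wick's theorem its variance is given by the same expression, with $gYg'=\mathcal L[U]$ in the bracket. Thus $N\mathbb Et_i^2\to V_2$, and (2.17) gives the three limits.

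Finally,

$$
V_n=2\sum_{r_1,\dots,r_n}\Big|\int d\nu\,(gM_{r_1}g\cdots M_{r_n}g)_{11}\Big|^2\ge0.\tag{2.19}
$$

For $n=2m$, the term using only $K$ bonds is $2\alpha^mk^{4m}\big(\int d\nu\,|w|^{2m}(g_i)_{11}^{m+1}g_a^m\big)^2$. Here $(g_i)_{11}>0$, because $(A^{-1})_{ii}\ge1/c$ on $\Omega_1$, and $g_a=-1/(1+k^2|w|^2(g_i)_{11})<0$. Hence $V_2>0$ and $V_4>0$. ∎

## 3. Optimality among memory-limited algorithms

### 3.1. Sweep algorithms

A *sweep algorithm* receives the bonds in a list. The designer chooses their order in advance, and it is the same in every sweep. The two couplings $J_{il},J_{li}$ on a bond are read together, at infinite precision.

During a sweep the algorithm has a memory of a prescribed number of bits. The final memory states of all earlier sweeps form an *archive*, which it can consult freely. On reading a bond, it updates its memory by an arbitrary measurable function of the memory, the archive, and the label and couplings of that bond. Its output is an arbitrary function of the final archive $\mathcal O$. All steps may use a common random seed at no charge.

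The *cost* $B$ is the sum of the memory sizes over all sweeps. For constant memory this is sweeps times memory.

The algorithm is *additive* if its memory consists of modular integer counters that start each sweep at zero, with increments that do not depend on their current values. In $O(\ln N)$-bit fixed-point arithmetic, multiplying a vector by $J$, $K$ or their transposes is an additive sweep of cost $O(N\ln N)$. So is one iteration of (2.5) at one frequency.

**Theorem 2.** *Make the standing assumptions, fix $\delta>0$ and put $\gamma=B/N^2+N^{-1+\delta}$. For large $N$ and $\gamma\le1/2$, the output $\hat C$ of every sweep algorithm of cost $B$ satisfies*

$$
{\rm MSE}(\hat C)\ge\big(1-c\,\gamma^{1/3}\big)\,{\rm MSE}(C).\tag{3.1}
$$

*If the algorithm is additive, then*

$$
{\rm MSE}(\hat C)\ge\big(1-c\,\gamma\ln^2\gamma\big)\,{\rm MSE}(C).\tag{3.2}
$$

*The constant depends only on $\delta$ and the model parameters.*

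In particular, when $B=o(N^2)$ the normalized error is asymptotically at least the $\epsilon$ of (2.10). With $O(N\ln N)$ bits of memory, any fixed relative improvement on the Plefka error needs at least of order $N/\ln N$ sweeps, and hence of order $N^3/\ln N$ readings of couplings.

### 3.2. Two groups of couplings

Let $X,Y$ be independent standard Gaussian vectors. A *$B$-bit transcript* is a function $\Pi(X,Y)$ with at most $2^B$ values, each of whose level sets is a Cartesian product. Then $X$ and $Y$ are independent given $\Pi$.

The next lemma is a second-moment form of the Gap-Hamming bound. For communication protocols it follows from [16]; we give a short direct proof.

**Lemma 2.** *For every matrix $H$ and every $B$-bit transcript,*

$$
\mathbb E\big(\mathbb E[X^THY\mid\Pi]\big)^2\le2\ln2\;B\,\|H\|^2.
$$

*Proof.* Add unused coordinates so that both vectors have dimension $n$. A matrix of norm at most one is a convex combination of orthogonal matrices. By convexity and a rotation of $Y$, it suffices to take $H=1$.

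Let $\mu,\mu'$ and $\Sigma,\Sigma'$ be the conditional means and covariances of $X$ and $Y$. Conditioning on $\Pi$ lowers the joint differential entropy by the entropy of $\Pi$, which is at most $B\ln2$. Since Gaussians maximize entropy at given covariance, $\mathbb E\ln\det(\Sigma\Sigma')\ge-2B\ln2$.

The eigenvalues of $\Sigma\Sigma'$ are positive, so ${\rm tr}\,\Sigma\Sigma'\ge n+\ln\det\Sigma\Sigma'$. By conditional independence,

$$
n=\mathbb E(X^TY)^2=\mathbb E\,{\rm tr}\big[(\Sigma+\mu\mu^T)(\Sigma'+\mu'\mu'^T)\big]\ge n-2B\ln2+\mathbb E(\mu^T\mu')^2.\qquad∎
$$

**Lemma 3.** *Let $F(X,Y)$ be $C^2$, with Hessian of operator norm at most $L$ everywhere. Put $F^\times=F-\mathbb E[F|X]-\mathbb E[F|Y]+\mathbb EF$. For every $B$-bit transcript,*

$$
\big\|\mathbb E[F^\times\mid\Pi]\big\|_{L^2}\le3L\sqrt B.
$$

*Proof.* Take independent copies $\tilde X,\tilde Y$. Set $X_\theta=X\sin\theta+\tilde X\cos\theta$ and $\dot X_\theta=\partial_\theta X_\theta$, and define $Y_\phi,\dot Y_\phi$ likewise. Then

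$$
F(X,Y)-F(X,\tilde Y)-F(\tilde X,Y)+F(\tilde X,\tilde Y)=\int_0^{\pi/2}\!\!\int_0^{\pi/2}\dot X_\theta^T\,\nabla_x\nabla_yF(X_\theta,Y_\phi)\,\dot Y_\phi\;d\theta\,d\phi.
$$

Given $\Pi$, the left side has mean $\mathbb E[F^\times|\Pi]$.

Fix $\theta,\phi$ and condition on $X_\theta,Y_\phi$. The matrix in the integrand is now fixed, while $\dot X_\theta,\dot Y_\phi$ are still independent standard Gaussians. Since $X=X_\theta\sin\theta+\dot X_\theta\cos\theta$, and similarly for $Y$, the function $\Pi$ is a $B$-bit transcript for $(\dot X_\theta,\dot Y_\phi)$.

By Lemma 2 and Jensen's inequality, the mean of the integrand given $\Pi$ has $L^2$ norm at most $L\sqrt{2B\ln2}$. Integrate, and use $(\pi^2/4)\sqrt{2\ln2}<3$. ∎

### 3.3. Many groups of couplings

For a vector $\Phi=(\Phi_i)$ of functions of the bonds, write $\|\Phi\|^2=\sum_i\mathbb E\Phi_i^2$. We use the orthogonal Hoeffding decomposition $\Phi=\sum_E\Phi_E$ over sets $E$ of bonds [20], characterized by $\mathbb E[\Phi|X_I]=\sum_{E\subseteq I}\Phi_E$. Put

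$$
\Phi^{\rm add}=\sum_{|E|\le1}\Phi_E,\qquad\Phi^{\rm int}=\Phi-\Phi^{\rm add}.
$$

The first part is a sum of single-bond terms, so one sweep can accumulate it.

Call $\Psi$ a *loop function* if it has two properties:

- its conditional mean given the bonds at any one node is zero;
- the norms $\|\Psi_E\|$ are invariant under relabelling the nodes within each type.

**Theorem 3.** *Let the $X_e$ be independent standard Gaussian vectors. Suppose that, for every choice of signs $s_i$, the function $\sum_is_i\Phi_i$ is $C^2$ with Hessian of operator norm at most $L$. Let $d\ge0$ be an integer.*

*(a) Every additive algorithm of cost $B$ satisfies*

$$
\big\|\mathbb E[\Phi^{\rm int}|\mathcal O]\big\|\le5dL\sqrt B+2^{-d/2}\|\Phi^{\rm int}\|.
$$

*(b) Let the bonds be those of section 2, or those of the complete graph on $N$ nodes, and let $2^d\le N^2$. For every sweep algorithm of cost $B$ and every loop function $\Psi$,*

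$$
\big\|\mathbb E[\Psi|\mathcal O]\big\|\le11L\sqrt{2^dB}+c\,2^{-d/4}\|\Psi\|+\|\Psi-\Phi^{\rm int}\|.
$$

*Proof.* Take partitions $\mathcal P_0,\dots,\mathcal P_d$ of the bonds. The first has a single part, and $\mathcal P_{m+1}$ divides each part of $\mathcal P_m$ into a left and a right piece. Put

$$
\Phi^{[m]}=\sum_{I\in\mathcal P_m}\big(\mathbb E[\Phi|X_I]-\mathbb E\Phi\big).
$$

Let $R$ be the orthogonal projection onto the components with $|E|\ge2$ and $E$ inside one part of $\mathcal P_d$. Then

$$
(1-R)\Phi^{\rm int}=\sum_{m=0}^{d-1}\big(\Phi^{[m]}-\Phi^{[m+1]}\big).\tag{3.3}
$$

The Hessian of $\sum_is_i\Phi_i^{[m]}$ is block diagonal, and its blocks are averages of principal blocks of the original Hessian. Its norm is therefore at most $L$.

Group all the left pieces at level $m$ into one vector and all the right pieces into another. For this split, $(\Phi^{[m]})^\times=\Phi^{[m]}-\Phi^{[m+1]}$. Suppose that $\mathcal O$ is determined by a $B_m$-bit transcript for the split. Apply Lemma 3, square, and average over independent uniform signs $s_i$. This gives

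$$
\big\|\mathbb E[\Phi^{[m]}-\Phi^{[m+1]}|\mathcal O]\big\|\le3L\sqrt{B_m}.\tag{3.4}
$$

(a) For each sweep, record the total increments from the two groups separately. This takes $2B$ bits and determines the archive. Consistency with a given record imposes a separate condition on each group, so the record is a transcript. Thus $B_m=2B$ for any choice of partitions.

Now assign each bond to the left or right independently and uniformly at every level. A set with $|E|\ge2$ stays together with probability at most $2^{-d}$. Some choice therefore has $\|R\Phi^{\rm int}\|^2\le2^{-d}\|\Phi^{\rm int}\|^2$, and (3.3) and (3.4) prove (a).

(b) Obtain the partitions by repeatedly halving the list of bonds. At level $m$, record the memory at the end of each of the $2^{m+1}$ segments, in every sweep. Consistency with a given record imposes a separate condition on each segment. Hence $B_m=2^{m+1}B$, and the bounds (3.4) sum to at most $11L\sqrt{2^dB}$. Since

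$$
\Psi=(1-R)\Phi^{\rm int}+R\Psi+(1-R)(\Psi-\Phi^{\rm int}),
$$

it remains to bound $\|R\Psi\|$.

If $\Psi_E\ne0$, the bonds of $E$ do not all share a node. So $E$ contains two disjoint bonds or a triangle. Each final segment has at most $n=cN^22^{-d}$ bonds. It therefore contains at most $n^2$ pairs of bonds and at most $(2n)^{3/2}$ triangles; the latter bound is ${\rm tr}\,M^3\le({\rm tr}\,M^2)^{3/2}$ for its adjacency matrix $M$.

Under a uniformly random relabelling, a disjoint pair has at least $N^4/c$ equally likely images and a triangle at least $N^3/c$. The image of $E$ thus lies in one segment with probability at most

$$
c\,2^d\max\{n^2/N^4,\ n^{3/2}/N^3\}\le c\,2^{-d/2}.
$$

The invariance of $\|\Psi_E\|$ gives $\|R\Psi\|^2\le c\,2^{-d/2}\|\Psi\|^2$. ∎

### 3.4. Proof of Theorem 2

Take $\Phi_i=C_i^*$, in the smooth and bounded form of section 2.3. Then $\sum_is_i\Phi_i=\int d\nu\,{\rm tr}[Sf(D-h)]$ with $\|S\|=1$. By (2.11), the hypothesis of Theorem 3 holds with

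$$
L=c/N.
$$

The vector $q$ of (2.18) is a loop function. Its relabelling invariance is clear. Given the bonds at a node other than $i$, each $a_{uv}$ is still odd in an unrevealed bond, so it has mean zero. Given the bonds at $i$, it has mean zero because $\mathbb EG^{(i)}_{uv}=0$, as one sees by reversing the signs of all bonds at $u$.

In particular $q^{\rm add}=0$, while $t$ is a sum of single-bond terms. By (2.17),

$$
\|\Phi^{\rm int}-q\|+\|\Phi^{\rm add}-C\|=O_\prec(N^{-1/2}).\tag{3.5}
$$

Both $\Phi^{\rm add}$ and $C$ are orthogonal to $q$. Expanding the squared norm of $\Phi-C=\Phi^{\rm int}+(\Phi^{\rm add}-C)$ therefore gives

$$
N\,{\rm MSE}(C)=\|\Phi^{\rm int}\|^2+O_\prec(N^{-1}).\tag{3.6}
$$

Now consider any sweep algorithm. It suffices to prove the bound for each value of its seed. Clip its outputs to a fixed interval containing the range of the $\Phi_i$. This does not increase the error, and makes the contribution of the complement of $\Omega$ negligible.

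Append one additive sweep that computes every $\Phi_i^{\rm add}$ to accuracy $N^{-10}$. Each is a sum of $O(N^2)$ bounded terms, so the extra cost is $O(N\ln N)$ and the total is at most $c\gamma N^2$. Let $\mathcal O$ be the enlarged archive. The conditional mean is the best estimate based on $\mathcal O$, so

$$
N\,{\rm MSE}(\hat C)\ge\|\Phi^{\rm int}\|^2-\big\|\mathbb E[\Phi^{\rm int}|\mathcal O]\big\|^2-O(N^{-1}).\tag{3.7}
$$

For an additive algorithm, Theorem 3(a) bounds the subtracted square by $c(d^2\gamma+2^{-d})$. Choosing $2^d$ of order $1/\gamma$ gives $c\gamma\ln^2\gamma$.

For a general algorithm, Theorem 3(b) with $\Psi=q$, together with (3.5), bounds it by $c(2^d\gamma+2^{-d/2})$. Choosing $2^d$ of order $\gamma^{-2/3}$ gives $c\gamma^{1/3}$.

Finally, $N\,{\rm MSE}(C)\ge1/c$ by Theorem 1. Equations (3.6) and (3.7) now yield (3.1) and (3.2). ∎

## 4. Quantitative consequences

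### 4.1. Variation with computational cost

The lower bound is attained by a single sweep. Beyond that, random probing of the diagonal [21] shows that its dependence on the cost is essentially correct.

**Proposition 1.** *Make the standing assumptions and fix $\delta>0$. For large $N$ and every integer $0\le m\le N^2$, there is an additive algorithm of cost at most $cN\ln N\,(1+m\ln^2N)$ with*

$$
{\rm MSE}(\hat C)\le\frac{1+N^{-1+\delta}}{1+m/(cN)}\,{\rm MSE}(C).
$$

*For $m=0$ it makes one sweep.*

*Proof.* The estimate $\bar C+t_i$ is a fixed affine function of the four sums at node $i$ that appear in $\Omega_2$. One sweep computes it to accuracy $N^{-10}$ on $\Omega$. Its difference from $C_i$ is $O_\prec(N^{-1})$ and orthogonal to $q_i$. By (2.17), its error is $e_0={\rm MSE}(C)+O_\prec(N^{-2})$.

For $m\ge1$, average $\zeta_i(\boldsymbol C^*\zeta)_i$ over $m$ independent vectors $\zeta$ of random signs. For a fixed network in $\Omega$, this is an unbiased estimate of $C_i^*$ with variance at most $\|\boldsymbol C^*\|^2/m\le c/m$. The best fixed convex combination with the first estimate has error at most $(1/e_0+m/c)^{-1}$. Since $e_0\ge1/(cN)$, this is the stated bound.

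To compute $\boldsymbol C^*\zeta$, expand $A^{-1}=c^{-1}\sum_n(1-A/c)^n$ and stop at order $n_0=O(\ln N)$. On $\Omega$ the truncation error is at most $N^{-12}$. The truncated series is a trigonometric polynomial of degree at most $n_0$ in $\theta$, so $n_0+1$ equally spaced angles integrate it exactly.

Each probe therefore takes $O(\ln^2N)$ matrix-vector products. As $1-A/c$ is a contraction, rounding errors accumulate at most linearly, and $O(\ln N)$ bits per entry make them negligible. ∎

Taking $m$ of order $N\ln N$ makes the normalized error tend to zero, so the threshold $B\sim N^2$ is sharp up to logarithms. Taking $N^{2\delta}\le m\le N$ shows that the rate in (3.2) is also sharp up to logarithms.

### 4.2. Variation with $j$ and $\eta$

In [1] the normalized error was seen to decrease as the couplings became more symmetric, and the reason was left open. Theorem 1 shows that symmetry is not in itself favourable.

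Set $k=j$ and let $j\to0$ at fixed $\lambda$ and $\alpha$. By Lemma 1, $g=D^{-1}+O(j^2)$, and $\mathcal L=O(j^2)$. To leading order, the amplitudes in (2.19) are therefore those of the power series of (2.3) in the couplings. With $\tau=1/(2\lambda)$ we have $\int d\nu\,w^m\bar w^n=\binom{m+n}{m}\tau^{m+n+1}$. The second and third order terms of $\boldsymbol C^*$ are thus

$$
\tau^3\big[J^2+2JJ^T+(J^T)^2-2K^TK\big],
$$

$$
\tau^4\big[J^3+3J^2J^T+3J(J^T)^2+(J^T)^3-3(J+J^T)K^TK-3K^TK(J+J^T)\big].
$$

According to (2.19), we square the amplitude of each path, average over independent bonds along it, and multiply by two. Writing $s=1+\eta$, this gives

$$
V_2=4\tau^6j^4(s^2+2s+2\alpha)+O(j^6),\qquad V_3=4\tau^8j^6\,s\,(s^2+3s+6+18\alpha)+O(j^8).
$$

Hence

$$
\epsilon=\frac{j^2}{4\lambda^2}\,\frac{s\,(s^2+3s+6+18\alpha)}{s^2+2s+2\alpha}+O(j^4).\tag{4.1}
$$

The $s$-derivative of the second fraction has numerator $(s^2-6\alpha)^2+4s^3+12\alpha(s+1)>0$. At weak coupling and fixed $\lambda$, the optimal normalized error therefore *increases* with symmetry.

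The tests of [1] used $\lambda=1+j(1+\eta)$, so that $\lambda$ grew with $\eta$. With this choice and $j=1$, $\alpha=0.1$, the leading term of (4.1) falls from $0.23$ at $\eta=0$ to $0.12$ at $\eta=1$. This suggests that the reported trend comes from the change in $\lambda$. It is an extrapolation beyond weak coupling, and we do not claim it as proved.

## 5. Conclusion

For stable linear networks with Gaussian couplings, the Extended Plefka Expansion asymptotically recovers all the heterogeneity in the posterior variances that is accessible to sweep algorithms of subquadratic cost. The fraction $\epsilon$ that it misses comes from loops of length three or more and is given by (2.9) and (2.10). Higher orders of the expansion, or any other correction, can reduce this fraction only by leaving that class of algorithms.

The result concerns memory and sweeps. It does not bound the running time of algorithms with random access to the couplings. We have also kept the parameters away from the stability boundary, where the Hessian estimate used here deteriorates.

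Theorem 3 does not use linearity of the dynamics, and part (a) needs no symmetry of the network. It applies whenever the Hessian in the Gaussian couplings can be controlled. The Appendix gives one application to a model with non-Gaussian degrees of freedom. Establishing such control for the posterior of nonlinear Langevin dynamics remains open.

## Appendix A. The Sherrington–Kirkpatrick model

Let $J_{il}=J_{li}$, for $i<l$, be independent centred Gaussians of variance $1/N$, with $J_{ii}=0$. Fix $0<\beta<1$ and put

$$
Z=2^{-N}\sum_{\sigma\in\{\pm1\}^N}e^{\beta\sum_{i<l}J_{il}\sigma_i\sigma_l},\qquad V_\beta=\sum_{n\ge3}\frac{\beta^{2n}}{2n},
$$

$$
F_{\rm P}=\frac{\beta^2}{2}\sum_{i<l}J_{il}^2-\frac{\beta^4}{8}-\frac{V_\beta}{2}.
$$

Thus $F_{\rm P}$ is Plefka's second order approximation to $\ln Z$ at zero magnetization [3], shifted by a constant.

Let $\Gamma_n$ be the sum of $\prod_e\beta J_e$ over all unoriented simple cycles of length $n$. We use the cycle expansion of Aizenman, Lebowitz and Ruelle [22]; see also [23]. It states that, if $n_0\to\infty$ sufficiently slowly with $N$ and $\Gamma=\sum_{n=3}^{n_0}\Gamma_n$, then

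$$
\ln Z-F_{\rm P}-\Gamma\to0\ \text{ in probability},\qquad\Gamma\to\mathcal N(0,V_\beta)\ \text{ in law}.\tag{A.1}
$$

The error of $F_{\rm P}$ therefore has a limit law with second moment $V_\beta$.

**Theorem 4.** *For $0<\beta<1$, let $\hat F$ be the output of a sweep algorithm of cost $o(N^2)$. Every subsequential limit law of $\hat F-\ln Z$ has second moment at least $V_\beta$. In particular, $\liminf\mathbb E(\hat F-\ln Z)^2\ge V_\beta$.*

*Proof.* Append a sweep of $O(\ln N)$ bits whose result $\tilde F$ satisfies $\tilde F-F_{\rm P}\to0$ in probability. Let $\mathcal O$ consist of the enlarged archive and the seed. The bounds of Theorem 3 hold for each seed, and hence also for this $\mathcal O$.

Fix $n\ge3$. Then $\Gamma_n$ is a loop function of bounded norm. Divide the nodes into $m\ge n$ nearly equal classes, with coordinate projections $P_1,\dots,P_m$. The cycles that visit $n$ different classes contribute

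$$
\frac{\beta^n}{2n}\sum_{r_1,\dots,r_n\ {\rm distinct}}{\rm tr}\,(P_{r_1}JP_{r_2}J\cdots P_{r_n}J).\tag{A.2}
$$

Different cycles are orthogonal, so the omitted ones have total variance $O_n(1/m)$.

Define $\Phi$ by replacing $J$ in (A.2) with $f(J)$, where $f$ is smooth, compactly supported and equal to $x$ on $[-3,3]$. Since $\|J\|>3$ has exponentially small probability, this changes (A.2) by $o(1)$ in $L^2$. As $\Gamma_n^{\rm int}=\Gamma_n$, we obtain $\|\Gamma_n-\Phi^{\rm int}\|\le O_n(m^{-1/2})+o(1)$.

By the product rule, (2.11) and the Hilbert–Schmidt Lipschitz bound for $f$, the Hessian of $\Phi$ in the standard Gaussian coordinates is $O_{n,m}(1/N)$. Apply Theorem 3(b), letting first $N$ and then $d$ and $m$ tend to infinity. This gives $\mathbb E[\Gamma_n|\mathcal O]\to0$ in $L^2$. If $n_0$ grows slowly enough, then also $\mathbb E[\Gamma|\mathcal O]\to0$ in $L^2$.

Put $\Delta=\hat F-\tilde F$, which is a function of $\mathcal O$. By (A.1), $\hat F-\ln Z$ differs from $\Delta-\Gamma$ by a term that vanishes in probability. If it converges in law along a subsequence, then $(\Gamma,\Delta)$ is tight and has a limit $(\Gamma_\infty,\Delta_\infty)$ along a further subsequence.

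For bounded continuous $\psi$ we have $\mathbb E[\Gamma\psi(\Delta)]\to0$, and $\Gamma$ is bounded in $L^2$. Hence $\mathbb E[\Gamma_\infty|\Delta_\infty]=0$, and so

$$
\mathbb E(\Delta_\infty-\Gamma_\infty)^2\ge\mathbb E\,\Gamma_\infty^2=V_\beta.
$$

The last assertion follows from Fatou's lemma, because errors with bounded second moments are tight. ∎

## References

[1] B. Bravi and P. Sollich, Inference for dynamics of continuous variables: the Extended Plefka Expansion with hidden nodes, arXiv:1603.05538.

[2] B. Bravi, P. Sollich and M. Opper, Extended Plefka expansion for stochastic dynamics, *J. Phys. A* **49** (2016) 194003.

[3] T. Plefka, Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, *J. Phys. A* **15** (1982) 1971.

[4] B. Bravi, M. Opper and P. Sollich, Inferring hidden states in Langevin dynamics on large networks: average case performance, *Phys. Rev. E* **95** (2017) 012122.

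[5] B. Bravi and P. Sollich, Critical scaling in hidden state inference for linear Langevin dynamics, arXiv:1612.01976.

[6] D. Malioutov, J. Johnson and A. Willsky, Walk-sums and belief propagation in Gaussian graphical models, *J. Mach. Learn. Res.* **7** (2006) 2031.

[7] A. Pizzo, D. Renfrew and A. Soshnikov, Fluctuations of matrix entries of regular functions of Wigner matrices, *J. Stat. Phys.* **146** (2012) 550.

[8] O. Ajanki, L. Erdős and T. Krüger, Stability of the matrix Dyson equation and random matrices with correlations, *Probab. Theory Relat. Fields* **173** (2019) 293.

[9] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *Proc. COLT* (2020).

[10] D. Fu, C. Jones, Y. Sohn and A. S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.

[11] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, Hutch++: optimal stochastic trace estimation, arXiv:2010.09649.

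[12] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco, Fixed-sparsity matrix approximation from matrix-vector products, arXiv:2402.09379.

[13] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[14] Y. Li and D. P. Woodruff, On approximating functions of the singular values in a stream, arXiv:1604.08679.

[15] A. Chakrabarti and O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, *SIAM J. Comput.* **41** (2012) 1299.

[16] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, Communication complexity of estimating correlations, *Proc. STOC* (2019), arXiv:1901.09100.

[17] G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** (1986) 167.

[18] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Relat. Fields* **143** (2009) 1.

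[19] S. O'Rourke and D. Renfrew, Low rank perturbations of large elliptic random matrices, *Electron. J. Probab.* **19** (2014), arXiv:1309.5326.

[20] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* **9** (1981) 586.

[21] C. Bekas, E. Kokiopoulou and Y. Saad, An estimator for the diagonal of a matrix, *Appl. Numer. Math.* **57** (2007) 1214.

[22] M. Aizenman, J. L. Lebowitz and D. Ruelle, Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Commun. Math. Phys.* **112** (1987) 3.

[23] D. Banerjee, Fluctuation of the free energy of Sherrington–Kirkpatrick model with Curie–Weiss interaction: the paramagnetic regime, *J. Stat. Phys.* **178** (2020) 211.
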